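# Breaking the curse of dimensionality in training-free diffusion models by Galerkin projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training-free diffusion model uses the exact score of a Gaussian mixture centered at the data, and its reverse ODE supplies labels for a one-step generator. The time discretization of this ODE scales mildly with the dimension $d$, but accurate labels require exponentially many data points, even for a Gaussian target. We remove this obstruction by projecting onto polynomials of degree $n$ at every time step. Suppose that the velocity of the true ODE has a Lipschitz bound independent of $d$. At fixed inflation, the resulting closed-form generator reproduces the true noise-to-sample map to accuracy $\varepsilon$ in every direction, with $n=O(\log^3(1/\varepsilon))$ and $(nd)^{O(n)}$ samples and operations. No low-dimensional, sparse or parametric structure is assumed. In particular, strongly log-concave distributions can be learned in polynomial time to any fixed per-coordinate Wasserstein accuracy. Conversely, every estimator needs $d^{\Omega(\log(1/\varepsilon))}$ samples. The main step is a dimension-free polynomial approximation theorem, proved with a parabolic frequency function.

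## 1. Introduction

A diffusion model turns Gaussian noise into a sample by integrating an ODE driven by the score of the noised target [2]. A training-free model takes this score in closed form from a Gaussian mixture centered at the $J$ data points. Liu et al. [3] proposed solving the resulting ODE from many seeds and fitting a one-step generator to the seed–endpoint pairs. Wang et al. [1] divide the error of this procedure into a data error, a discretization error and a supervised learning error. They bound the second by $O(dh)$ in $\ell_2$ and $O(h\log d)$ in $\ell_\infty$, where $h$ is the time step. These estimates rest on a Lipschitz bound for the velocity that does not grow with $d$.

Whether the method works in high dimension depends on the sum of all three errors. For data of the natural size $|X|\approx\sqrt d$, this sum is large: the labels, and polynomial generators fitted to them, can need $e^{\Omega(d)}$ data points (Proposition 4.1). One might expect that a Lipschitz bound cannot help here, since estimating a Lipschitz function is a standard example of the curse of dimensionality.

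We prove that a Lipschitz bound on the true velocity is enough. We keep the same data and the same training-free ODE, but project onto polynomials during the integration. Each step is an explicit linear solve. Our main result, Theorem 3.9, bounds the total error relative to the true flow with inflation $\sigma^2I$, in every direction, by

$$
\sigma n^2\exp\!\Big(-\tfrac1{27}(n/\kappa^{10})^{1/3}\Big)+\sigma (nd)^{Cn}\big(J^{-1/2}+h\big).
$$

Here $n$ is the degree, $\kappa$ is a Grönwall constant of the true ODE, and $C$ is absolute.

This estimate has three consequences. First, the degree can be chosen independently of $d$, so the sample size and the running time are polynomial in $d$ at every fixed accuracy. Second, one algorithm covers all strongly log-concave targets, all rotated product laws with bounded factors, and high-temperature Ising models. Third, together with a minimax lower bound, it identifies the threshold for consistency. For well-conditioned log-concave targets, the per-coordinate error can tend to zero if and only if $\log J/\log d\to\infty$.

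Section 2 defines the generator, Section 3 proves the error estimates, and Section 4 proves the lower bounds.

### 1.1. Related work on the data error of diffusion models

Estimation rates for diffusion models and their flow maps are known in fixed dimension [4, 5], with exponents that deteriorate as $d$ grows. Under a condition similar to ours, Chewi, Eichinger and Pooladian [6] bound the distance between two flow maps by the Wasserstein distance between their targets, up to a logarithm. For the empirical measure, this inherits the rate $J^{-1/d}$. Biroli et al. [7] explain why the exact empirical score needs exponentially many samples.

Existing results that avoid the curse assume more structure. Examples are low intrinsic dimension [8], a log-density that a small network approximates [9], a graphical model [10], or a mixture with few components [11, 12]. The last two papers use piecewise polynomial scores. The closest work on approximation is that of Bizeul and Klartag [13]. They learn Lipschitz functions under a log-concave measure given a rate of polynomial approximation, which is available for Gaussian and product measures. Theorem 3.4 supplies such a rate without product structure. We are not aware of an earlier polynomial-time guarantee for learning general strongly log-concave laws in per-coordinate Wasserstein distance.

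Several ingredients are borrowed. Our time step minimizes the consistency training loss of Song et al. [14] exactly over a polynomial space, and the underlying transport equation is used in [15]. Jiang and Zou [16] observed that consistency distillation reduces memorization. The process in Section 3.1 is Eldan's stochastic localization [17]. Iterating the Poincaré inequality on Appell polynomials follows Kothari and Steinhardt [18]. The differential inequality in Lemma 3.3 adapts a computation of Klartag and Putterman [19], and we use it in the manner of the Almgren–Poon frequency function [20]. Our contribution is to turn it into a polynomial approximation theorem, and then into an error bound for the whole generator.

## 2. Problem setting

Let $X\sim\mu$ take values in $\mathbb R^d$, and let $x_1,\dots,x_J$ be independent samples of $X$. Let $W\sim\gamma=\mathcal N(0,I)$ be independent of these variables. We use the isotropic inflation $\Sigma=\sigma^2I$ with $\sigma>0$.

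For vectors and tensors, $|\cdot|$ is the Euclidean (Hilbert–Schmidt) norm. We write $\|\cdot\|_\pi$ and $\operatorname{dist}_\pi$ for the norm and distance in $L^2(\pi)$. The space of polynomials of degree at most $n$ is $\mathcal P_n$. The letter $C$ denotes absolute constants that may change from line to line. The error of a generator is measured by

$$
\|G\|_{\rm dir}=\sup_{|\xi|=1}\|\xi\cdot G\|_\gamma .
$$

This norm bounds the root mean square of every coordinate in every orthonormal basis. In particular, $\|G\|_\gamma\le\sqrt d\,\|G\|_{\rm dir}$.

### 2.1. Overview of the training-free diffusion model

Put $c_\tau^2=(1-\tau)^2\sigma^2+\tau$. With the schedule of [1], the reverse ODE for the target $X+\sigma W$ is

$$
\frac{dz}{d\tau}=\frac{1-2(1-\tau)\sigma^2}{2c_\tau^2}\,z-\frac{1+\tau}{2c_\tau^2}\,\mathbb E[X\mid(1-\tau)X+c_\tau W=z],
$$

solved from $\tau=1$ to $\tau=0$. The substitution $u=z/c_\tau$, $s=\sigma(1-\tau)/c_\tau$ turns it into

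$$
\frac{du}{ds}=b_s(u):=\mathbb E[X/\sigma\mid U_s=u],\qquad U_s=sX/\sigma+W,\qquad 0\le s\le1. \tag{2.1}
$$

Let $q_s$ be the law of $U_s$, and abbreviate $\|\cdot\|_{q_s}$ and $\operatorname{dist}_{q_s}$ to $\|\cdot\|_s$ and $\operatorname{dist}_s$. The flow $\Phi_{s,s'}$ of (2.1) carries $q_s$ to $q_{s'}$. The true noise-to-sample map is $T_\sigma=\sigma\Phi_{0,1}$, which sends $\gamma$ to $\mu*\mathcal N(0,\sigma^2I)$.

The training-free model is (2.1) with $\mu$ replaced by the empirical law of the data. We denote its noise-to-sample map by $\widehat T_\sigma$. The labels in [1, 3] are numerical values of this map.

### 2.2. Galerkin construction of the generative model

The function $g_s=\sigma\Phi_{s,1}$ is constant along trajectories. It therefore solves the linear equation

$$
\partial_sg_s+(b_s\cdot\nabla)g_s=0,\qquad g_1(u)=\sigma u,
$$

and $g_0=T_\sigma$. Let $\Pi_s$ be the orthogonal projection of $L^2(q_s)$ onto $\mathcal P_n$. The Galerkin approximation $P_s\in\mathcal P_n^d$ is defined by

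$$
\partial_sP_s+\Pi_s\big[(b_s\cdot\nabla)P_s\big]=0,\qquad P_1(u)=\sigma u. \tag{2.2}
$$

We set $F^*=P_0$. Since $b_s$ is a conditional expectation, (2.2) is equivalent to

$$
\mathbb E\Big[Q(U_s)\,\frac d{ds}\big(P_s(U_s)\big)\Big]=0\qquad\text{for all }Q\in\mathcal P_n. \tag{2.3}
$$

Our generator is a time discretization of (2.3) for the training-free model.

**Scheme 2.1.** Let $h=1/K$, $s_k=kh$ and $F_K(u)=\sigma u$. For $k=K-1,\dots,0$, define

$$
F_k=\operatorname*{arg\,min}_{P\in\mathcal P_n^d}\ \frac1J\sum_{j=1}^J\mathbb E_W\Big|P\Big(\frac{s_kx_j}{\sigma}+W\Big)-F_{k+1}\Big(\frac{s_{k+1}x_j}{\sigma}+W\Big)\Big|^2 .
$$

The generator is $F=F_0$.

The expectations are Gaussian integrals of polynomials, so each step is an explicit positive definite linear system. The number of arithmetic operations is polynomial in $J$, $K$ and $\dim\mathcal P_n\le(d+1)^n$.

## 3. Error estimates of the Galerkin generator

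Three questions have to be answered:

- Do polynomials of bounded degree approximate smooth functions under $q_s$, uniformly in $d$?
- Do the projection errors stay small as they accumulate in time?
- How many samples and time steps does Scheme 2.1 need?

We make one assumption on the target.

**Assumption 3.1.** For $y\in\mathbb R^d$ and $0\le t\le2/\sigma^2$, the probability measure proportional to $e^{y\cdot x-t|x|^2/2}\mu(dx)$ is well defined and has covariance at most $\ell(t)I$. The function $\ell$ is continuous, and $\kappa\ge2$ is a number with

$$
\int_0^{2/\sigma^2}\ell(t)\,dt\le\log\kappa .
$$

The Jacobian of $b_s$ is $s/\sigma^2$ times such a covariance, with $t=s^2/\sigma^2$. The assumption is thus a Lipschitz bound on the velocity, continued to half the inflation variance. It holds with $\kappa$ independent of $d$ in the following cases.

1. The law $\mu$ is $\alpha$-strongly log-concave, possibly nonsmooth. The Brascamp–Lieb inequality gives $\ell(t)=1/(\alpha+t)$, so any $\kappa\ge\max\{2,1+2/(\alpha\sigma^2)\}$ works.
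2. In some orthonormal basis, $X$ consists of independent blocks, each bounded by $M$. Then $\ell=M^2$. A single block corresponds to the boundedness assumption of [1].
3. The law is $\mu(x)\propto e^{x\cdot Ax/2+v\cdot x}$ on $\{\pm1\}^d$, with $0\preceq A\preceq(1-\alpha)I$. The covariance is at most $I/\alpha$ for every external field [21], so $\ell=1/\alpha$.

In these examples the covariance bound holds for all $t\ge0$, and the inflation can then be removed. Indeed, $T_\sigma=\sigma w(1/\sigma)$, where $w$ solves (2.1) with $\sigma=1$ on $[0,\infty)$. Differentiation gives $\partial_\sigma T_\sigma=\mathbb E[W\mid X+\sigma W=T_\sigma]$, and Jensen's inequality gives $\|\partial_\sigma T_\sigma\|_{\rm dir}\le1$. Hence the uninflated map $T_0=\lim_{\sigma\to0}T_\sigma$ exists in $L^2(\gamma)$, sends $\gamma$ to $\mu$, and satisfies

$$
\|T_0-T_\sigma\|_{\rm dir}\le\sigma. \tag{3.1}
$$

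We split the total error as

$$
T_0-F=\underbrace{T_0-T_\sigma}_{\text{inflation error}}+\underbrace{T_\sigma-F^*}_{\text{projection error}}+\underbrace{F^*-F}_{\text{data and time-step error}} .
$$

Translating $X$ translates $T_\sigma$, $F^*$ and $F$ by the same vector. Replacing $(X,\sigma)$ by $(X/\sigma,1)$ divides these maps by $\sigma$. Neither operation changes $\kappa$. **Through Lemma 3.8 we therefore take $\mathbb EX=0$ and $\sigma=1$, and Assumption 3.1 is in force.**

For $0\le s\le1$, the variable $sX$ satisfies the assumption with the function $s^2\ell(s^2t)$ and the same $\kappa$. Any inequality proved for $q_1$ in terms of $\kappa$ thus holds for every $q_s$.

### 3.1. Polynomial approximation under the noised target

Let $Y_t=tX+B_t$ for $0\le t\le2$, where $B$ is an independent Brownian motion. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, and define

$$
Z_t(y)=\mathbb Ee^{y\cdot X-t|X|^2/2},\qquad m_t=\nabla\log Z_t,\qquad A_t=\nabla m_t .
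$$

Then $m_t(Y_t)=\mathbb E[X\mid Y_t]$ and $0\preceq A_t\preceq\ell(t)I$. The law of $Y_t$ is $\nu_t=Z_t\varphi_t$, and $\nu_1=q_1$.

By the Cameron–Martin formula, $Y$ is the Doob transform of Brownian motion by $Z$. It solves $dY_t=m_t(Y_t)\,dt+d\widetilde B_t$ for a Brownian motion $\widetilde B$, and its transition kernel is

$$
\mathsf S_{t,t'}(y,dx)=\frac{Z_{t'}(x)}{Z_t(y)}\,\varphi_{t'-t}(x-y)\,dx. \tag{3.2}
$$

We also use Bochner's formula [22]. Let $\pi=e^{-V}$, with $V$ smooth and $\nabla^2V$ bounded, and let $\mathcal L=\Delta-\nabla V\cdot\nabla$. If $f$ is smooth and $f,\nabla f,\nabla^2f\in L^2(\pi)$, then

$$
\|\nabla f\|_\pi^2=-\langle f,\mathcal Lf\rangle_\pi,\qquad
\|\mathcal Lf\|_\pi^2=\|\nabla^2f\|_\pi^2+\int\nabla f\cdot\nabla^2V\,\nabla f\,d\pi. \tag{3.3}
$$

These identities follow by integration by parts for compactly supported $f$, and by a cutoff in general.

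**Lemma 3.2.** Let $0\le t<t'\le2$, $\delta=t'-t$, $\pi=\mathsf S_{t,t'}(y,\cdot)$ and $f\in L^2(\pi)$. Let $r\ge1$, and let $g$ be smooth with derivatives of orders $0,\dots,r$ in $L^2(\pi)$. Then

$$
\operatorname{dist}_\pi(g,\mathcal P_{r-1})\le(\kappa\sqrt\delta)^r\|\nabla^rg\|_\pi, \tag{3.4}
$$

$$
|\nabla^j\mathsf S_{t,t'}f(y)|\le j!\,(\kappa/\sqrt\delta)^j\|f\|_\pi\qquad(j\ge0), \tag{3.5}
$$

$$
\Big|\mathbb E_\pi[fg]-\sum_{j<r}\frac{\delta^j}{j!}\big\langle\nabla^j\mathsf S_{t,t'}f(y),\mathbb E_\pi\nabla^jg\big\rangle\Big|
\le(\kappa\sqrt\delta)^r\|f\|_\pi\|\nabla^rg\|_\pi. \tag{3.6}
$$

*Proof.* By Grönwall's inequality, the stochastic flow of $Y$ is $\kappa$-Lipschitz. Thus $|\nabla\mathsf S_{\tau,t'}\psi|\le\kappa\,\mathsf S_{\tau,t'}|\nabla\psi|$ for $\psi\in C_c^\infty$. Itô's formula gives

$$
\operatorname{Var}_\pi\psi=\int_t^{t'}\mathsf S_{t,\tau}\big(|\nabla\mathsf S_{\tau,t'}\psi|^2\big)(y)\,d\tau\le\kappa^2\delta\,\|\nabla\psi\|_\pi^2 .
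$$

This Poincaré inequality extends to $H^1(\pi)$ by density. Applying it to successive partial derivatives yields

$$
\|\psi\|_\pi\le(\kappa\sqrt\delta)^r\|\nabla^r\psi\|_\pi\qquad\text{if }\ \mathbb E_\pi\nabla^i\psi=0\text{ for all }i<r. \tag{3.7}
$$

By (3.2), $\mathsf S_{t,t'}(y+\delta a,\cdot)$ has density $e_a(x)=e^{a\cdot x}/\mathbb E_\pi e^{a\cdot x}$ with respect to $\pi$. Define the Appell tensor $\mathcal A_j(x)=\nabla_a^je_a(x)|_{a=0}$. Its entries are polynomials of degree $j$, and

$$
\mathbb E_\pi[f\mathcal A_j]=\delta^j\,\nabla^j\mathsf S_{t,t'}f(y). \tag{3.8}
$$

Let $\Theta$ be a symmetric tensor of order $j$. Since $\mathbb E_\pi\nabla_x^ie_a=a^{\otimes i}$, the derivatives of $\langle\Theta,\mathcal A_j\rangle$ of orders $i<j$ have mean zero. Its $j$th derivative is the constant $j!\,\Theta$. Hence (3.7) gives

$$
\|\langle\Theta,\mathcal A_j\rangle\|_\pi\le j!\,(\kappa\sqrt\delta)^j|\Theta| .
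$$

Together with (3.8) and the Cauchy–Schwarz inequality, this proves (3.5).

Finally, the function

$$
\psi=g-\sum_{j<r}\frac1{j!}\langle\mathbb E_\pi\nabla^jg,\mathcal A_j\rangle
$$

satisfies the condition in (3.7), and $\nabla^r\psi=\nabla^rg$. This proves (3.4). Pairing $\psi$ with $f$ and using (3.8) proves (3.6). ∎

The next lemma is the central estimate. It shows that noise damps every function orthogonal to low-degree polynomials, at a rate independent of $d$.

**Lemma 3.3.** If $f\in L^2(\nu_1)$ is orthogonal to $\mathcal P_n$, then

$$
\|\mathsf S_{t,1}f\|_{\nu_t}^2\le t^{(n+1)/\kappa}\,\|f\|_{\nu_1}^2,\qquad0<t<1 .
$$

*Proof.* Normalize $\|f\|_{\nu_1}=1$. Put $f_t=\mathsf S_{t,1}f$ and $G_j(t)=\|\nabla^jf_t\|_{\nu_t}^2$. For $0<t<1$, the kernel $\mathsf S_{t,1}(y,\cdot)$ has a bounded density with respect to $\nu_1$, so (3.5) applies. It shows that each $G_j$ is locally bounded on $(0,1)$ and that $G_0\le1$. The function $f_t$ has mean zero, and it is nonzero by injectivity of the Laplace transform in (3.2). Hence $G_0,G_1>0$.

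*Step 1: the order of vanishing at $t=0$.* We can write $Y_t=tY_1+\sqrt{t(1-t)}\,W'$, where $W'\sim\gamma$ is independent of $Y_1$. Observing $Y_t$ is therefore the same as observing $\sqrt\lambda\,Y_1+W'$, with $\lambda=t/(1-t)$. Put $e(v)=\exp(\sqrt\lambda\,v\cdot Y_1-\lambda|Y_1|^2/2)$. Then

$$
G_0(t)=\int\frac{\big(\mathbb E[f(Y_1)e(v)]\big)^2}{\mathbb E\,e(v)}\,\gamma(dv)
\le e^{\lambda\mathbb E|Y_1|^2/2}\ \mathbb E\big[f(Y_1)f(Y_1')e^{\lambda Y_1\cdot Y_1'}\big].
$$

Here $Y_1'$ is an independent copy of $Y_1$, and we used Jensen's inequality and $\mathbb EY_1=0$ in the denominator.

Expand the last exponential. Its terms of degree at most $n$ vanish by orthogonality. The remaining terms are bounded by $\sum_{j>n}\lambda^j\,\mathbb E|Y_1|^{2j}/j!$. This series converges for small $\lambda$, because $\nabla^2\log Z_0\preceq\ell(0)I$ makes $X$ sub-Gaussian. Thus

$$
G_0(t)=O(t^{n+1})\qquad\text{as }t\to0. \tag{3.9}
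$$

The constant here depends on $d$, but only the exponent will be used.

*Step 2: the frequency function.* The smooth function $f_t$ solves $\partial_tf_t+m_t\cdot\nabla f_t+\frac12\Delta f_t=0$. Itô's formula gives

$$
d\,f_t(Y_t)=\nabla f_t\cdot d\widetilde B_t,\qquad
d\,\nabla f_t(Y_t)=-A_t\nabla f_t\,dt+\nabla^2f_t\,d\widetilde B_t .
$$

All coefficients are square integrable on compact subintervals of $(0,1)$. Hence $G_0$ and $G_1$ are locally absolutely continuous, with

$$
G_0'=G_1,\qquad G_1'=G_2-2a,\qquad a:=\int\nabla f_t\cdot A_t\nabla f_t\,d\nu_t\le\ell(t)\,G_1 .
$$

Since $-\nabla^2\log\nu_t=I/t-A_t$, formula (3.3) and the Cauchy–Schwarz inequality give

$$
G_1^2\le G_0\,(G_2+G_1/t-a).
$$

The frequency $\mathcal N(t)=tG_1/G_0=t(\log G_0)'$ therefore satisfies

$$
(\log\mathcal N)'=\frac1t+\frac{G_2-2a}{G_1}-\frac{G_1}{G_0}\ge-\frac a{G_1}\ge-\ell(t).
$$

*Step 3: conclusion.* Fix $t\in(0,1)$. Step 2 gives $\mathcal N(\tau)\le\kappa\mathcal N(t)$ for $\tau<t$, so $G_0(\tau)\ge G_0(t)(\tau/t)^{\kappa\mathcal N(t)}$. Comparison with (3.9) as $\tau\to0$ yields $\kappa\mathcal N(t)\ge n+1$. Thus $(\log G_0)'\ge(n+1)/(\kappa t)$ on $(0,1)$. Integrating from $t$ to $1$ and using $G_0\le1$ proves the lemma. ∎

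Combining the two lemmas gives an inequality of Jackson type.

**Theorem 3.4.** Let $s\in[0,1]$, $r\ge1$ and $0<\eta\le1$. If $g$ is smooth with derivatives of orders $0,\dots,r$ in $L^2(q_s)$, then

$$
\operatorname{dist}_s(g,\mathcal P_n)\le\exp\Big(-\frac{n\eta^2}{8\kappa^3}\Big)\sum_{j<r}\eta^j\|\nabla^jg\|_s+\eta^r\|\nabla^rg\|_s .
$$

*Proof.* It suffices to treat $s=1$. Let $f$ be orthogonal to $\mathcal P_n$ with $\|f\|_{\nu_1}=1$, and put $f_t=\mathsf S_{t,1}f$. Set $\delta=\eta^2/(4\kappa^2)$ and $t=1-2\delta$. Apply (3.5) between the times $t$ and $1-\delta$, and then Lemma 3.3. This gives

$$
\|\nabla^jf_t\|_{\nu_t}\le j!\,(\kappa/\sqrt\delta)^j\|f_{1-\delta}\|_{\nu_{1-\delta}}
\le j!\,(\kappa/\sqrt\delta)^je^{-n\delta/(2\kappa)} .
$$

Now apply (3.6) between the times $t$ and $1$, and integrate over $y\sim\nu_t$. The Cauchy–Schwarz and Jensen inequalities give

$$
|\langle f,g\rangle_{\nu_1}|\le\sum_{j<r}\frac{(2\delta)^j}{j!}\|\nabla^jf_t\|_{\nu_t}\|\nabla^jg\|_{\nu_1}+(\kappa\sqrt{2\delta})^r\|\nabla^rg\|_{\nu_1} .
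$$

Insert the previous bound, use $2\kappa\sqrt\delta=\eta$, and take the supremum over $f$. ∎

### 3.2. Error estimates for the projection

From now on we assume

$$
n\ge2200\,\kappa^{10},\qquad\text{and we set}\qquad r=\Big\lfloor\Big(\frac n{2200\,\kappa^{10}}\Big)^{1/3}\Big\rfloor . \tag{3.10}
$$

Theorem 3.4 requires Hilbert–Schmidt bounds on high derivatives. For a smooth map $G:\mathbb R^d\to\mathbb R^d$, define

$$
[G]_j=\frac1{j!}\sup_u\sup_{|\xi|=1}|\nabla^j(\xi\cdot G)(u)| .
$$

**Lemma 3.5.** For $s\in[0,1]$,

$$
[b_s]_1\le s\,\ell(s^2),\qquad[b_s]_j\le s^j\kappa^{j+1}\quad(j\ge2). \tag{3.11}
$$

Moreover, $\operatorname{dist}_s(\xi\cdot g_s,\mathcal P_n)\le2\kappa e^{-r}$ for every unit vector $\xi$.

*Proof.* The identity $b_s(u)=m_{s^2}(su)$ gives the first bound. Since $\mathbb E[Y_{t+1}-Y_t\mid Y_t]=m_t(Y_t)$, we have

$$
\xi\cdot m_t(y)=\mathsf S_{t,t+1}f(y)-\xi\cdot y,\qquad f(x)=\xi\cdot x .
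$$

By (3.4), $f$ has standard deviation at most $\kappa$ under $\mathsf S_{t,t+1}(y,\cdot)$. Applying (3.5) to $f$ minus its mean proves the second bound in (3.11).

We next estimate the flow. At each point, the linear map $\xi\mapsto\nabla^j(\xi\cdot G)/j!$ has operator norm at most $[G]_j$. Operator norms multiply under tensor products, and symmetrization is a contraction. Faà di Bruno's formula therefore gives

$$
[b\circ G]_j\le\sum_{i=1}^j[b]_i\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}[G]_{j_1}\cdots[G]_{j_i}.
$$

Put $\beta=6\kappa^{7/2}$ and $\phi(\tau)=\sum_{j=1}^r[\Phi_{s,\tau}]_j\beta^{-j}$. This function is finite and continuous, because every derivative of $b$ of positive order is bounded. The integral form of (2.1) gives

$$
\phi(\tau)\le\beta^{-1}+\int_s^\tau\sum_{i\ge1}[b_v]_i\,\phi(v)^i\,dv .
$$

As long as $\phi\le1/(2\kappa^3)$, the terms with $i\ge2$ sum to at most $2\kappa^3\phi^2\le\phi$. Since $\int_0^1v\ell(v^2)\,dv\le\frac12\log\kappa$, Grönwall's inequality then gives

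$$
\phi\le e\sqrt\kappa/\beta<1/(2\kappa^3).
$$

By continuity, this bound holds up to $\tau=1$. Hence $|\nabla^j(\xi\cdot g_s)|\le j!\,\beta^j$ for $1\le j\le r$.

Finally, $\xi\cdot g_s(U_s)$ has the law of $\xi\cdot U_1$, so $\|\xi\cdot g_s\|_s\le\kappa$ by (3.4). Apply Theorem 3.4 with $\eta=1/(e\beta r)$. Then $\eta^jj!\,\beta^j\le e^{-j}$ for $1\le j\le r$, and

$$
\frac{n\eta^2}{8\kappa^3}=\frac n{288e^2\kappa^{10}r^2}\ge r .
$$

The distance is thus at most $(\kappa+2)e^{-r}\le2\kappa e^{-r}$. ∎

The velocity $b_s$ can have length of order $\sqrt d$. Nevertheless, the part of $b_s\cdot\nabla P$ that leaves $\mathcal P_n$ is bounded independently of $d$.

**Lemma 3.6.** For $P\in\mathcal P_n$ and $0<s\le1$,

$$
\operatorname{dist}_s(b_s\cdot\nabla P,\mathcal P_n)\le\min\{n/s,\ s\,n^{4n}\}\,\|P\|_s .
$$

*Proof.* The Hermite expansion gives

$$
\|\nabla^jP\|_\gamma^2\le n(n-1)\cdots(n-j+1)\,\|P\|_\gamma^2 . \tag{3.12}
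$$

Conditioning on $X$ shows that (3.12) also holds under $q_s$.

We have $\nabla\log q_s=sb_s-u$ and $-\nabla^2\log q_s\preceq I$. Hence (3.3) yields

$$
\|\Delta P-u\cdot\nabla P+s\,b_s\cdot\nabla P\|_s^2\le\|\nabla^2P\|_s^2+\|\nabla P\|_s^2\le n^2\|P\|_s^2 .
$$

Since $\Delta P-u\cdot\nabla P\in\mathcal P_n$, the bound $n/s$ follows.

For the other bound, use (3.4) of order $n+1$ for $q_s$. In the Leibniz expansion of $\nabla^{n+1}(b_s\cdot\nabla P)$, a term vanishes unless at least two derivatives fall on $b_s$. By (3.11) and (3.12), the distance is at most

$$
\kappa^{n+1}\sum_{j=2}^{n+1}\binom{n+1}jj!\,[b_s]_j\,\|\nabla^{n+2-j}P\|_s
\le s\,n\,\kappa^{n+1}\big(\kappa(n+1)\big)^{n+2}\|P\|_s .
$$

By (3.10), this is at most $s\,n^{4n}\|P\|_s$. ∎

**Theorem 3.7.** The Galerkin solution of (2.2) satisfies

$$
\|F^*-T_1\|_{\rm dir}\le n^2\exp\Big(-\tfrac1{27}(n/\kappa^{10})^{1/3}\Big).
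$$

*Proof.* Fix a unit vector $\xi$, and write $P_s$ and $g_s$ for the components in this direction. The residual

$$
\rho_s=\partial_sP_s+b_s\cdot\nabla P_s=(I-\Pi_s)(b_s\cdot\nabla P_s)
$$

is orthogonal to $\mathcal P_n$ in $L^2(q_s)$.

Let $u_s$ solve (2.1) with $u_0\sim\gamma$. Then $u_s\sim q_s$, the value $g_s(u_s)$ is constant in $s$, and $\frac d{ds}P_s(u_s)=\rho_s(u_s)$. These quantities grow at most polynomially in $u_0$, so we may differentiate under the expectation:

$$
\frac d{ds}\|P_s\|_s^2=2\langle P_s,\rho_s\rangle_s=0,\qquad
\frac d{ds}\|P_s-g_s\|_s^2=-2\langle g_s,\rho_s\rangle_s .
$$

The first identity gives

$$
\|P_s\|_s=\|P_1\|_1\le\kappa. \tag{3.13}
$$

In the second, orthogonality gives $|\langle g_s,\rho_s\rangle_s|\le\operatorname{dist}_s(g_s,\mathcal P_n)\|\rho_s\|_s$. Since $P_1=g_1$, Lemmas 3.5 and 3.6 imply

$$
\|P_0-g_0\|_\gamma^2\le4\kappa^2e^{-r}\int_0^1\min\{n/s,\ s\,n^{4n}\}\,ds .
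$$

Splitting at $s=n^{-2n}$ bounds the integral by $\frac12+2n^2\log n\le n^3$. Thus $\|P_0-g_0\|_\gamma\le2\kappa n^{3/2}e^{-r/2}$. By (3.10), we have $r/2\ge\frac1{27}(n/\kappa^{10})^{1/3}-\frac12$ and $2\sqrt e\,\kappa\le\sqrt n$, which gives the claim. ∎

### 3.3. The total error bound

It remains to compare Scheme 2.1 with (2.2). Each step of the scheme is an orthogonal projection, so earlier errors are never amplified.

**Lemma 3.8.** With the expectation taken over the data,

$$
\mathbb E\|F-F^*\|_\gamma\le(nd)^{Cn}\,(J^{-1/2}+h).
$$

*Proof.* We treat one coordinate, and write $P_s$ and $F_k$ for the corresponding components. Equip $\mathcal P_n$ with the norm $\|\cdot\|_\gamma$. Let $\Lambda_s(x)=e^{sx\cdot\nabla}$ be the shift $P\mapsto P(sx+\cdot)$, and put $R(x)=1+|x|$. Taylor's formula and (3.12) give, for $0\le s\le1$,

$$
\|\Lambda_s(x)^{\pm1}\|\le\sum_{i=0}^n\binom ni|x|^i=R(x)^n,\qquad
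\|\partial_s^i\Lambda_s(x)\|\le n^{i/2}R(x)^n\quad(i=1,2). \tag{3.14}
$$

The second bound uses that $(x\cdot\nabla)^i$ lowers the degree by $i$. Set $D=n\,(\mathbb ER(X)^{4n})^{1/2}$.

*Step 1: bounds on the Galerkin solution.* Put $a_s(x)=\Lambda_s(x)P_s$, and let primes denote derivatives in $s$. Equation (2.3) reads

$$
\mathbb E\big[\Lambda_s(X)^*a_s'(X)\big]=0. \tag{3.15}
$$

Equivalently, $M_sP_s'+\Gamma_sP_s=0$, where $M_s=\mathbb E[\Lambda_s^*\Lambda_s]$ and $\Gamma_s=\mathbb E[\Lambda_s^*\Lambda_s']$. By (3.14) and Jensen's inequality,

$$
M_s\succeq\mathbb E[R^{-2n}]\,I\succeq D^{-1}I,\qquad\|\Gamma_s\|\le D,\qquad\|M_s'\|,\ \|\Gamma_s'\|\le2D .
$$

From (3.13) we get $\|P_s\|_\gamma\le\kappa\sqrt D\le D$. The equation and its derivative then give $\|P_s'\|_\gamma\le D^3$ and $\|P_s''\|_\gamma\le5D^5$. Consequently,

$$
\|a_s'(x)\|_\gamma\le2D^3R(x)^n,\qquad\|a_s''(x)\|_\gamma\le8D^5R(x)^n. \tag{3.16}
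$$

*Step 2: the error recursion.* Give $\mathcal P_n^J$ the norm $\|(Q_j)_j\|^2=J^{-1}\sum_j\|Q_j\|_\gamma^2$. Let $\widehat\Pi_k$ be the orthogonal projection onto the subspace $\{(\Lambda_{s_k}(x_j)P)_j:P\in\mathcal P_n\}$. Define

$$
\widehat{\mathbf a}_k=(\Lambda_{s_k}(x_j)F_k)_j,\qquad\mathbf a_k=(a_{s_k}(x_j))_j,\qquad\mathbf a_k'=(a_{s_k}'(x_j))_j .
$$

Scheme 2.1 says that $\widehat{\mathbf a}_k=\widehat\Pi_k\widehat{\mathbf a}_{k+1}$. We also have $\widehat\Pi_k\mathbf a_k=\mathbf a_k$ and $\widehat{\mathbf a}_K=\mathbf a_K$. Put $\widehat D=J^{-1}\sum_jR(x_j)^{2n}$. Taylor's formula and (3.16) give

$$
\|\widehat{\mathbf a}_k-\mathbf a_k\|\le\|\widehat{\mathbf a}_{k+1}-\mathbf a_{k+1}\|+h\|\widehat\Pi_k\mathbf a_k'\|+4h^2D^5\widehat D^{1/2}. \tag{3.17}
$$

By (3.14) and Jensen's inequality, $\|(\Lambda_{s_k}(x_j)P)_j\|^2\ge\|P\|_\gamma^2/\widehat D$. Therefore

$$
\|\widehat\Pi_k\mathbf a_k'\|\le\widehat D^{1/2}\|\zeta_k\|_\gamma,\qquad
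\zeta_k=\frac1J\sum_j\Lambda_{s_k}(x_j)^*a_{s_k}'(x_j).
$$

The summands of $\zeta_k$ are independent, and they have mean zero by (3.15). Hence $\mathbb E\|\zeta_k\|_\gamma^2\le4D^8/J$. Sum (3.17) over $k$, and use the Cauchy–Schwarz inequality with $\mathbb E\widehat D\le D$. Since $\Lambda_0=I$, we obtain

$$
\mathbb E\|F_0-P_0\|_\gamma=\mathbb E\|\widehat{\mathbf a}_0-\mathbf a_0\|\le4D^6(J^{-1/2}+h).
$$

*Step 3: the size of $D$.* The law $q_1$ has Poincaré constant at most $\kappa^2$. Each coordinate of $U_1$ therefore has $L^p$ norm at most $C\kappa p$ [22, §4.4]. By Jensen's inequality, the same holds for $X$. Thus $D\le n(C\kappa n\sqrt d)^{2n}\le(nd)^{Cn}$. Summing over the $d$ coordinates completes the proof. ∎

We now return to general $\sigma$ and general mean, and state the main result.

**Theorem 3.9.** Under Assumption 3.1, for every $n\ge2200\,\kappa^{10}$, the generator of Scheme 2.1 satisfies

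$$
\mathbb E\|F-T_\sigma\|_{\rm dir}\le\sigma n^2\exp\Big(-\tfrac1{27}(n/\kappa^{10})^{1/3}\Big)+\sigma(nd)^{Cn}\big(J^{-1/2}+h\big),
$$

where $C$ is an absolute constant.

*Proof.* Add the bounds of Theorem 3.7 and Lemma 3.8, using $\|\cdot\|_{\rm dir}\le\|\cdot\|_\gamma$, and undo the normalization. ∎

**Corollary 3.10.** Let $0<\varepsilon\le1/2$ and $d\ge2$, and let Assumption 3.1 hold.

**(a)** There are absolute constants $C_0,C_1$ such that the choices $n=\lceil C_0\kappa^{10}\log^3(\kappa/\varepsilon)\rceil$ and $J,K\ge(nd)^{C_1n}$ give $\mathbb E\|F-T_\sigma\|_{\rm dir}\le\sigma\varepsilon$. For fixed $\kappa$ and $\varepsilon$, polynomially many samples and operations suffice.

**(b)** For fixed $\kappa$, the full $\ell_2$ error $\mathbb E\|F-T_\sigma\|_\gamma$, and hence the $\ell_\infty$ error, can be made at most $\sigma\varepsilon$ with $\exp(O(\log^4(d/\varepsilon)))$ samples and operations.

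**(c)** Suppose that the covariance bound holds for all $t\ge0$, with $\ell$ independent of $d$. For fixed $\varepsilon$, polynomially many samples and operations give

$$
\mathbb E\|F-T_0\|_{\rm dir}\le\varepsilon,\qquad\mathbb E\,W_2(F_\#\gamma,\mu)\le\varepsilon\sqrt d .
$$

For $1$-strongly log-concave $\mu$, their number is $d^{\operatorname{poly}(1/\varepsilon)}$.

*Proof.* In (a), a large $C_0$ makes the first term in Theorem 3.9 at most $\sigma\varepsilon/2$. Since $1/\varepsilon\le e^n$, a large $C_1$ does the same for the second term. Part (b) is (a) with $\varepsilon/\sqrt d$ in place of $\varepsilon$. For (c), take $\sigma=\varepsilon/2$, apply (a) with accuracy $1/2$, and add (3.1). In the strongly log-concave case, $\kappa=1+8/\varepsilon^2$. ∎

### 3.4. Discussion of the error bounds

**Why the generator generalizes.** Scheme 2.1 sees the data only through their moments of order at most $2n$. These moments are accurate long before the empirical law is close to $\mu$ in Wasserstein distance. Theorem 3.7 shows that they determine the true map up to an error independent of $d$. All regularity is used on the true law, and none is required of the empirical flow. It also follows that generators built from disjoint datasets give nearly the same output for the same seed.

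**The affine case.** For $n=1$, equation (2.3) involves only the mean and the covariance. For a Gaussian law the exact solution is affine, so it equals the Galerkin solution. As $h\to0$, Scheme 2.1 therefore returns

$$
F(z)=\bar x+(\widehat{\operatorname{Cov}}+\sigma^2I)^{1/2}z ,
$$

where $\bar x$ and $\widehat{\operatorname{Cov}}$ are the sample mean and covariance. For a standard Gaussian target, this is accurate once $J\gg d$.

## 4. Sharpness of the error bounds

### 4.1. Labels from the training-free ODE need exponentially many samples

The order of solving and projecting matters. If the same ODE is solved first and the result is then projected onto the same polynomial space, the curse of dimensionality remains.

**Proposition 4.1.** Let $\mu=\gamma$. Let $G$ be $\widehat T_\sigma$, or its orthogonal projection onto any closed subspace of $L^2(\gamma;\mathbb R^d)$ that contains the identity map. Then

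$$
\frac{\mathbb E\|G-T_\sigma\|_\gamma}{\sqrt d}\ge\sqrt{1+\sigma^2}-\sigma-\sqrt{\frac{2\log J}d}.
$$

*Proof.* Here $T_\sigma(z)=\sqrt{1+\sigma^2}\,z$. By (2.1), $\widehat T_\sigma(z)-\sigma z$ lies in the convex hull of the data. Hence

$$
\mathbb E\langle G,\mathrm{id}\rangle_\gamma=\mathbb E\langle\widehat T_\sigma,\mathrm{id}\rangle_\gamma\le\sigma d+\mathbb E\max_jW\cdot x_j\le\sigma d+\sqrt{2d\log J}.
$$

The claim follows from $\|T_\sigma-G\|_\gamma\ge\langle T_\sigma-G,\mathrm{id}\rangle_\gamma/\sqrt d$. ∎

### 4.2. A lower bound for all estimators

The exponent of $d$ in Corollary 3.10 grows as $\varepsilon\to0$, and this growth is unavoidable. Let $\mathcal C_d$ be the class of densities $e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq\frac32I$. For $0<\sigma\le1$, they satisfy Assumption 3.1 with $\kappa=1+4/\sigma^2$.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. For every integer $m\ge3$, all $d\ge d_0(m)$, all $\sigma\in[0,1]$ and every estimator $\widehat\nu$ based on $J\le d^{m-2}$ samples,

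$$
\sup_{\mu\in\mathcal C_d}\mathbb E\,W_2\big(\widehat\nu,\ \mu*\mathcal N(0,\sigma^2I)\big)\ge C^{-m}\sqrt d .
$$

*Proof.* *Step 1: a family of polynomials.* Let $N=\binom dm$. For $\omega\in\{\pm1\}^N$, put

$$
H_\omega(x)=\sqrt{d/N}\sum_{|S|=m}\omega_S\prod_{i\in S}x_i,\qquad\|H\|_*=\sup_{|x|\le\sqrt d}|H(x)| .
$$

By Banach's theorem [23], a homogeneous polynomial on Euclidean space has the same norm as its symmetric multilinear form. Thus

$$
\|\nabla^iH_\omega(x)\|_{\rm op}\le m^i\|H_\omega\|_*\,d^{-i/2}\big(|x|/\sqrt d\big)^{m-i},\qquad i\le2. \tag{4.1}
$$

It follows that $\|H_\omega\|_*$ is at most twice the maximum of $|H_\omega|$ over a $\sqrt d/(2m)$-net of the ball. Such a net exists with at most $(5m)^d$ points.

On the ball, Maclaurin's inequality gives $\sum_S\prod_{i\in S}x_i^2\le N$. For uniformly random signs, Hoeffding's inequality then gives $\mathbb P(|H_\omega(x)|>md)\le2e^{-m^2d/2}$. By a union bound, at least half of all $\omega$ satisfy $\|H_\omega\|_*\le2md$.

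A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of the cube. We can therefore select from these $\omega$ a set $\Omega$ with $|\Omega|\ge e^{N/8}/2$ and pairwise distances at least $N/4$. For distinct $\omega,\omega'\in\Omega$, the difference $\psi=H_\omega-H_{\omega'}$ satisfies $\|\psi\|_\gamma^2\ge d$.

*Step 2: the targets.* Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[4,\infty)$. Put $\chi(x)=\chi_0(|x|^2/d)$ and $\widetilde H_\omega=\chi H_\omega$. By (4.1),

$$
\|\nabla^i\widetilde H_\omega\|_{\rm op}\le C^md^{1-i/2},\qquad i\le2 .
$$

Let $\mu_\omega\propto e^{\delta\widetilde H_\omega}\gamma$, where $\delta=C_2^{-m}$ and $C_2$ is a sufficiently large absolute constant. Then $\mu_\omega\in\mathcal C_d$. The Gaussian Talagrand and logarithmic Sobolev inequalities [22] give

$$
W_2^2(\mu_\omega,\gamma)\le2\,\mathrm{KL}(\mu_\omega\|\gamma)\le\delta^2\,\mathbb E_{\mu_\omega}|\nabla\widetilde H_\omega|^2\le\delta^2C^{2m}d\le d. \tag{4.2}
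$$

*Step 3: separation.* We have $\Delta\psi=0$ and $x\cdot\nabla\psi=m\psi$. Integration by parts gives

$$
m\,\mathbb E_{\mu_\omega}\psi=\delta\,\mathbb E_{\mu_\omega}[\nabla\widetilde H_\omega\cdot\nabla\psi],\qquad
\mathbb E_\gamma[\nabla\widetilde H_\omega\cdot\nabla\psi]=m\,\mathbb E_\gamma[\widetilde H_\omega\psi].
$$

The function $\nabla\widetilde H_\omega\cdot\nabla\psi$ is $C^m\sqrt d$-Lipschitz. Using (4.2), and subtracting the same identities for $\omega'$, we obtain

$$
\mathbb E_{\mu_\omega}\psi-\mathbb E_{\mu_{\omega'}}\psi\ge\delta\,\mathbb E_\gamma[\chi\psi^2]-\delta^2C^md\ge\delta d/4 .
$$

Here $\mathbb E_\gamma[\chi\psi^2]\ge d/2$ for large $d$, by (4.1) and the exponential smallness of $\gamma(|x|^2>2d)$.

Since $\psi$ is harmonic, Gaussian convolution leaves these two expectations unchanged. Let $(Y,Y')$ be an optimal coupling of the two convolved laws. By (4.2) and concentration for strongly log-concave laws, $|Y|$ and $|Y'|$ have $L^{2m}$ norms at most $C\sqrt d$ when $d\ge m$. Hence (4.1) and the Cauchy–Schwarz inequality give

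$$
\delta d/4\le\mathbb E|\psi(Y)-\psi(Y')|\le C^m\sqrt d\,\big(\mathbb E|Y-Y'|^2\big)^{1/2}.
$$

The convolved laws are thus pairwise at least $C^{-m}\sqrt d$ apart in $W_2$.

*Step 4: testing.* Draw $\omega$ uniformly from $\Omega$. By (4.2), its mutual information with the $J$ samples is at most $Jd\le d^{m-1}$. Fano's inequality [24] shows that every rule for identifying $\omega$ fails with probability at least

$$
1-\frac{d^{m-1}+\log2}{N/8-\log2}.
$$

This exceeds $1/2$ for large $d$. Applying it to the rule that selects the convolved law nearest to $\widehat\nu$ proves the theorem. ∎

For small fixed $\varepsilon$ and large $d$, accuracy $\varepsilon\sqrt d$ therefore requires $d^{\Omega(\log(1/\varepsilon))}$ samples. The bound also applies to estimating the map, since $W_2(F_\#\gamma,(T_\sigma)_\#\gamma)\le\sqrt d\,\|F-T_\sigma\|_{\rm dir}$.

**Corollary 4.3.** Let $d\to\infty$ and $J=J(d)$. Then

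$$
\inf_{\widehat\nu}\ \sup_{\mu\in\mathcal C_d}\frac{\mathbb E\,W_2(\widehat\nu,\mu)}{\sqrt d}\longrightarrow0
\qquad\text{if and only if}\qquad\frac{\log J}{\log d}\longrightarrow\infty .
$$

In that case Scheme 2.1, with suitable $\sigma$, $n$ and $h$, is consistent and runs in time polynomial in $J$.

*Proof.* Necessity is Theorem 4.2 with $\sigma=0$. For sufficiency, apply Corollary 3.10(c) and let $\varepsilon$ tend to zero slowly enough. ∎

## 5. Conclusion

A dimension-free Lipschitz bound on the true reverse ODE makes the whole noise-to-sample map learnable, with polynomially many samples and operations at any fixed per-coordinate accuracy. A Galerkin discretization of the training-free model achieves this. Fitting the same polynomials to exact labels from that model can require exponentially many samples.

The result concerns complexity, and its exponents are too large to guide computations. At fixed inflation, there remains a gap between $\log(1/\varepsilon)$ and $\log^3(1/\varepsilon)$ in the exponent of $d$. Assumption 3.1 is also uniform in space, so the dimension-free conclusions do not cover targets with exponential tails or widely separated modes. A natural next step is to prove Lemma 3.3 under an averaged covariance bound.
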